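\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Self-trimming of residuals in nonparametric volatility change detection}
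\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential marked empirical process of variance residuals in a nonparametric AR(1)-ARCH(1) model whose stationary distribution may have arbitrarily small tail index. Mean and variance functions are estimated by regressograms, and cells with fewer than $k\ge3$ observations are ignored. We show that the self-normalized process converges to a Kiefer-M\"uller process if and only if the tail index is at least $5/k-1$. Since residuals vanish in cells with at most two observations, the process without any trimming has threshold $2/3$, although the process of true errors has no Gaussian limit below tail index $4$. With five observations per cell, no moment or tail condition on the stationary distribution is needed. This gives an asymptotically distribution-free test for a change in the volatility function, which is consistent for suitable cell widths. The proof uses two symmetries of the paths of a Markov chain in place of an expansion of the residuals.
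\end{abstract}

\section{Introduction}

This paper deals with tests for a change in the volatility function of a nonparametric autoregression with heavy-tailed observations. Heavy tails are typical of such models. A volatility function of linear growth turns even Gaussian innovations into a stationary distribution with power tails, and every positive tail index occurs; see \citet{BK}.

\citet{MNb} proposed a test based on a sequential marked empirical process of variance residuals, building on \citet{Stute} and \citet{MNa}. They restrict the covariate to a slowly growing window and approximate the residuals by the true errors $\xi_t$ of the variance regression. For a univariate covariate, division by an estimate of $E[\xi_1^2]^{1/2}$ leads to the supremum of a Kiefer-M\"uller process. In an ARCH model their assumptions require more than twelve moments of the observations. Yet one of the null models in their simulations has $E[\xi_1^2]=\infty$, and the reported level is close to the nominal one. This suggests the following question. How many moments does the residual process itself need, if no window protects it from the tails?

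Earlier work points to the answer four. Without fourth moments, CUSUM of squares statistics have stable limits \citep{LP}; see also \citet{DM} for ARCH processes and \citet{ABH} for permuted sums. Gaussian limits have been restored by removing the largest observations \citep{BHS,BBH}, by tail trimming or weighting of estimating equations \citep{Hill,Ling}, and by bounded transformations \citep{DuFr}. More recently, \citet{Song} truncated squared residuals to test for a parameter change in parametric volatility models, and \citet{Wu} used quantile scores to test for changes in unconditional volatility. All of these methods bound, downweight or remove large terms by design. None of them treats a nonparametric conditional variance function.

We show that for regressogram residuals the answer is two thirds. A regressogram overfits where data are sparse, and the variance residuals vanish in every cell with one or two observations. If cells with fewer than $k$ observations are ignored, the critical tail index is exactly $5/k-1$. For $k=5$ the Kiefer-M\"uller limit holds under a drift condition, with no assumption on the tail of the stationary distribution. The mean and volatility functions need not be differentiable, and no undersmoothing is required. The innovations are assumed to have slightly more than four moments.

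For tail indices between $5/k-1$ and $4$, the variance of the process comes from cells with a bounded number of observations. The estimators are not consistent there, and the process of true errors is not asymptotically Gaussian. We therefore work with the residuals directly. They are essentially invariant under permutations of the regeneration blocks of \citet{Num} and \citet{AN}, and under an exchange of the futures of two visits to one cell. The latter is a variant of the path switches used by \citet{DF}, and we combine it with the exchangeable pair argument of \citet{Cha}. That clusters of $k$ nearby points in a heavy tail occur up to a scale depending on $k$ is known for independent samples from \citet{OA}.

Section 2 introduces the model and the statistic. Section 3 contains the limit theorem and the consistency result, and section 4 applies them to AR-ARCH models. Section 5 discusses what remains open. Assumptions and proofs are in appendices A and B.

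\section{The model and test statistic}

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model
\begin{equation}\label{model}
Y_t=m(X_t)+\si_t(X_t)\ep_t,\qquad X_{t+1}=Y_t,
\end{equation}
where the $\ep_t$ are i.i.d.\ with mean zero and variance one, and independent of $X_1$. The null hypothesis is
\[H_0:\ \si_t(\cdot)=\si(\cdot),\quad t=1,\dots,n,\]
for an unknown function $\si$. Under $H_0$ the chain $(X_t)$ is taken to be stationary.

Divide the real line into \emph{cells} $[jh,(j+1)h)$, $j\in\Z$, of width $h=h_n$. Let $A(x)$ be the cell containing $x$, and let $N_A=\#\{t\le n:X_t\in A\}$. For $x$ in a nonempty cell $A$, the regressogram estimators are
\[\hat m_n(x)=\frac1{N_A}\sum_{t:X_t\in A}Y_t,\qquad
\hat\si_n^2(x)=\frac1{N_A}\sum_{t:X_t\in A}(Y_t-\hat m_n(x))^2.\]
Fix an integer $k\ge3$ and define the residuals
\[\hat\xi_t=\big((Y_t-\hat m_n(X_t))^2-\hat\si_n^2(X_t)\big)\,\om_t,\qquad \om_t=I\{N_{A(X_t)}\ge k\}.\]
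They sum to zero in each cell. For $s\in[0,1]$ and $z\in\cZ=h\Z\cup\{\pm\infty\}$ put
\[\hat T_n(s,z)=\sum_{t=1}^{\lf ns\rf}\hat\xi_tI\{X_t<z\},\qquad
\hat V_n=\sum_{t=1}^n\hat\xi_t^2,\qquad
\hat F_n(z)=\frac1{\hat V_n}\sum_{t=1}^n\hat\xi_t^2I\{X_t<z\},\]
with $0/0=0$. We reject $H_0$ for large values of
\[T_n=\hat V_n^{-1/2}\sup_{s\in[0,1]}\sup_{z\in\cZ}|\hat T_n(s,z)|.\]
This is the standardized Kolmogorov-Smirnov statistic of \citet{MNb}, with cells in place of a kernel and $\om_t$ in place of their window.

\begin{Remark}
If $N_A\le2$, then $(Y_t-\hat m_n(X_t))^2=\hat\si_n^2(X_t)$ for all $X_t\in A$. The choice $k=3$ is thus the same as using no weights at all.
\end{Remark}

Under heavy tails the relevant values of $z$ move to infinity with $n$. We therefore measure $z$ on the scale $\hat F_n$ and consider, for $s,u\in[0,1]$,
\[\hat K_n(s,u)=\hat V_n^{-1/2}\,\hat T_n(s,\hat z_n(u)),\qquad \hat z_n(u)=\max\{z\in\cZ:\hat F_n(z)\le u\}.\]
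Then $\hat K_n(s,\hat F_n(z))=\hat V_n^{-1/2}\hat T_n(s,z)$ for all $z\in\cZ$, and $T_n=\sup|\hat K_n|$.

\section{Asymptotic results}

Let $K_0$ be the Kiefer-M\"uller process, that is, the continuous centered Gaussian process on $[0,1]^2$ with covariance $(s_1\wedge s_2-s_1s_2)(u_1\wedge u_2)$. We ask when
\begin{equation}\label{conv}
\hat K_n\ \text{converges weakly to}\ K_0\ \text{in}\ \ell^\infty([0,1]^2).
\end{equation}
We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. We say that $X_1$ has \emph{tail index} $\kappa>0$ if $P(|X_1|>x)\asymp x^{-\kappa}$ for $x\ge1$.

\begin{Theorem}\label{main}
Assume model \eqref{model}, $H_0$, and \textbf{(E)}, \textbf{(F)}, \textbf{(D)}, \textbf{(B)} from appendix A.

{\bf(i)} The convergence \eqref{conv} holds if and only if $\max_{t\le n}\hat\xi_t^2/\hat V_n\to0$ in probability.

{\bf(ii)} If $k\ge5$, then \eqref{conv} always holds. If $E[X_1^4]<\infty$, it holds for every $k\ge3$.

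{\bf(iii)} If $X_1$ has tail index $\kappa$, then \eqref{conv} holds if and only if $\kappa\ge5/k-1$.
\end{Theorem}

Part (i) parallels the criterion for self-normalized sums of i.i.d.\ variables; see \citet{CSW}. The threshold in (iii) can be guessed as follows. A remote cell at $x$ contains $k$ observations with probability of order $(nh|x|^{-1-\kappa})^k$, and its squared residuals are then of order $x^4$. The integral $\int_1^\infty x^{4-k(1+\kappa)}dx$ converges for $\kappa>5/k-1$. At the critical value it diverges only logarithmically, and single cells are still negligible.

The continuous mapping theorem yields critical values.

\begin{Corollary}\label{level}
Whenever \eqref{conv} holds, $T_n$ converges in distribution to $T=\sup|K_0|$. In particular, under the assumptions of Theorem \ref{main}, the test with $k=5$ is asymptotically distribution-free, however heavy the tail of $X_1$.
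\end{Corollary}

The next result shows that below tail index $4$ this limit does not come from the accuracy of the estimators.

\begin{Theorem}\label{where}
In the setting of Theorem \ref{main}, let $X_1$ have tail index $\kappa\in(5/k-1,4)$, and put $a_n=(nh)^{1/(1+\kappa)}$. Then $h\hat V_n/a_n^5$ and its reciprocal are $O_P(1)$. Moreover, for every $\epsilon>0$,
\[\lim_{r\to\infty}\limsup_{n\to\infty}P\Big(\sum_{t=1}^n\hat\xi_t^2I\{N_{A(X_t)}>r\}>\epsilon\hat V_n\Big)=0.\]
\end{Theorem}

\begin{Remark}
With the true errors $\xi_t=\si^2(X_t)(\ep_t^2-1)$ in place of $\hat\xi_t$, no continuous limit is possible for $\kappa<4$. Indeed, truncation of $X_t$ at a large multiple of $n^{1/\kappa}$ gives $\sum_t\xi_t^2=O_P(n^{4/\kappa})$. With probability bounded away from zero there is a $t\le n$ with $|X_t|\asymp n^{1/\kappa}$ and $|\ep_t|>2$; see the first step in the proof of Lemma \ref{lower}. Hence the largest jump of the self-normalized process does not vanish.
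\end{Remark}

Now consider the alternative $H_1$ that $\si_t=\si_{(1)}$ for $t\le\lf ns_0\rf$ and $\si_t=\si_{(2)}$ afterwards, where $s_0\in(0,1)$ and $\si_{(1)}\not\equiv\si_{(2)}$. Let $X_1$ follow the stationary law of the first regime.

\begin{Theorem}\label{power}
Assume $H_1$, \textbf{(E)} and \textbf{(B)}, and let both regimes satisfy \textbf{(F)} and \textbf{(D)}. Suppose that both stationary laws have tails $O(x^{-\kappa})$ for some $\kappa\in(5/k-1,4)$, and that
\begin{equation}\label{bw}
(nh)^{(4-\kappa)/(1+\kappa)}=o(n).
\end{equation}
Then $T_n\to\infty$ in probability.
\end{Theorem}

\begin{Remark}
Condition \eqref{bw} is automatic if $\kappa\ge3/2$. It holds for all $\kappa>5/k-1$ if $nh=O(n^{1/(k-1)})$. By Lemma \ref{chain} (c), the tail bound is always satisfied for some $\kappa>0$. Hence the test with $k=5$ and $h\asymp n^{-3/4}$ has the correct asymptotic level and is consistent in the entire model class of appendix A.
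\end{Remark}

\section{Examples}

Consider the model
\[Y_t=aY_{t-1}+(b_0+bY_{t-1}^2)^{1/2}\ep_t,\qquad \ep_t\sim\mathcal N(0,1),\quad b_0,b>0,\]
under the stationarity condition $E\log|a+b^{1/2}\ep_1|<0$. Assumptions \textbf{(E)} and \textbf{(F)} hold, and \textbf{(D)} holds for small $\alpha$. By \citet{BK}, the tail index is the positive solution of $E|a+b^{1/2}\ep_1|^\kappa=1$.

Model 2 of \citet{MNb} with $s_0=0$ has $a=\pm0.5$ and $b=0.7$. The second and fourth moments of $a+b^{1/2}\ep_1$ are $0.95$ and $2.5825$, so $2<\kappa<4$ and $E[\xi_1^2]=\infty$. Still, the regressogram test without any weights is valid for every cell width satisfying \textbf{(B)}. It is also consistent against the changes simulated in that model.

For $a=0$ the equation for $\kappa$ reads $2b=\{\sqrt\pi/\Gamma((\kappa+1)/2)\}^{2/\kappa}$. Table \ref{tab} lists the resulting parameter ranges.

\begin{table}[htbp]
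\centering
\caption{Gaussian ARCH(1) model (bounds rounded)}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
property & tail index & coefficient\\
\midrule
more than twelve moments & $\kappa>12$ & $b<0.214$\\
$E[\xi_1^2]<\infty$ & $\kappa>4$ & $b<0.577$\\
\eqref{conv} without weights ($k=3$) & $\kappa\ge2/3$ & $b\le1.936$\\
\eqref{conv} with $k=4$ & $\kappa\ge1/4$ & $b\le2.716$\\
\eqref{conv} with $k=5$ (all stationary models) & $\kappa>0$ & $b<3.562$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{main} (ii) also covers all continuous $m$ and $\si>0$ with $m(x)/x\to a$ and $\si^2(x)/x^2\to b$ as $|x|\to\infty$, for $a$ and $b$ as above. No analysis of their stationary laws is needed.

\section{Concluding remarks}

The critical values of \citet{MNb} remain valid for regressogram residuals far beyond the range in which their normalizing constant exists. A minimum of five observations per cell suffices for all tail indices, and four do not.

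The necessity statements concern the process. Below the threshold we prove that it keeps jumps of order one, but we do not determine the limiting law of $T_n$. All results are asymptotic, and finite sample behavior has not been studied.

The results do not cover smooth kernels, for which a further effect arises. Suppose that the responses near $X_t$ are i.i.d.\ with variance $\si^2$ and independent of the covariates, and let $W_{tj}$ be the Nadaraya-Watson weights. Then the variance residual has conditional mean $2\si^2(\sum_jW_{tj}^2-W_{tt})$. This is zero for equal weights, but in general of order $\si^2$ in sparse regions. Models with several lags also remain open.

\appendix

\section{Assumptions}

We write $\br x=1+|x|$.
\begin{enumerate}
\item[\textbf{(E)}] The innovations have a positive continuous density $g$ with $g(u)=O(\br u^{-1-q})$ for some $q>4$.
\item[\textbf{(F)}] The functions $m(x)/\br x$ and $\si(x)/\br x$ are bounded and uniformly continuous, and $\inf_x\si(x)/\br x>0$.
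\item[\textbf{(D)}] For some $\alpha\in(0,1]$, $\limsup_{|x|\to\infty}|x|^{-\alpha}E|m(x)+\si(x)\ep_1|^\alpha<1$.
\item[\textbf{(B)}] The cell width satisfies $1/h\in\N$, $h\to0$ and $nh\to\infty$.
\end{enumerate}

\begin{Remark}
The exponent $\alpha$ may be arbitrarily small. The first three assumptions imply that there is a unique stationary law $\pi$; see the proof of Lemma \ref{chain}. The requirement $1/h\in\N$ aligns the cells with the dyadic shells used below.
\end{Remark}

\section{Proofs}

We assume $H_0$ until the proof of Theorem \ref{power}, and take $n$ large. Positive constants $c,C$, and those implied by $\lesssim$, do not depend on $n$ or on the cell or shell considered. We call $t\le n$ \emph{active} if $\om_t=1$.

\paragraph{Shells.}
Let $\cS_0=[-2,2)$ and $\cS_\ell=[-2^{\ell+1},2^{\ell+1})\setminus[-2^\ell,2^\ell)$ for $\ell\ge1$. Put $\eta_\ell=h2^{-\ell}$, so that the number of cells in $\cS_\ell$ is of order $1/\eta_\ell$. The transition kernel $\sP$ has density $p(x,y)=g((y-m(x))/\si(x))/\si(x)$. With $\varphi(i)=\min(2^i,2^{-qi})$, assumptions \textbf{(E)} and \textbf{(F)} give, for $x\in\cS_j$ and $y\in\cS_\ell$,
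\begin{equation}\label{dens}
p(x,y)\lesssim2^{-\ell}\varphi(\ell-j),\qquad\text{and}\qquad p(x,y)\gtrsim2^{-\ell}\ \text{ if }|\ell-j|\le1.
\end{equation}
Fix $\bar q\in(4,q)$ and define
\begin{gather*}
\pi_\ell=\pi(\cS_\ell),\qquad \bar\pi_\ell=\max_{j\le\ell}\pi_j2^{-\bar q(\ell-j)},\qquad \lambda_\ell=n\bar\pi_\ell\eta_\ell,\\
\psi_\ell=\min(\lambda_\ell,\lambda_\ell^k),\qquad n_\ell=\psi_\ell/\eta_\ell,\qquad v_\ell=16^\ell n_\ell.
\end{gather*}
Here $\lambda_\ell$ measures the occupancy of a cell, $n_\ell$ the number of active observations in $\cS_\ell$, and $v_\ell$ their contribution to $\hat V_n$. Call $\ell$ \emph{regular} if $\bar\pi_\ell=\pi_\ell$. An index $j=j(\ell)$ attaining the maximum in $\bar\pi_\ell$ is regular. Since $n_\ell=\min\{n\bar\pi_\ell,(n\bar\pi_\ell)^k\eta_\ell^{k-1}\}$, it satisfies
\begin{equation}\label{reg}
n_{j}\ge2^{\bar q(\ell-j)}n_\ell,\qquad v_{j}\ge2^{(\bar q-4)(\ell-j)}v_\ell.
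\end{equation}

\paragraph{Blocks.}
Let $D\subset\cS_0$ be a compact interval of positive length. Constants in statements about blocks may depend on $D$. Let $\nu$ be the uniform density on $[0,1]$, let $\beta=\frac12\min_{|x|,|y|\le2}p(x,y)$, and let $\sQ$ be the kernel with density
\[p_0(x,y)=p(x,y)-p_1(x,y)\ge p(x,y)/2,\qquad\text{where } p_1(x,y)=\beta I\{x\in D\}\nu(y).\]
On an enlarged probability space there are $\zeta_t\in\{0,1\}$ such that, given the past, $(X_{t+1},\zeta_t)$ has density $(y,i)\mapsto p_i(X_t,y)$. The \emph{configuration} $(X_1,\dots,X_{n+1},\zeta_1,\dots,\zeta_n)$ then has density
\begin{equation}\label{path}
f(x_1)\prod_{t=1}^np_{\zeta_t}(x_t,x_{t+1}),
\end{equation}
where $f$ is the density of $\pi$. Cutting the time axis after each $t$ with $\zeta_t=1$ gives \emph{blocks}. Apart from the first, the corresponding pieces of the infinite path are i.i.d. We write $t\sim u$ if $t$ and $u$ lie in one block. The set $\{1,\dots,n\}$ splits into an initial block $B_0$, \emph{complete} blocks $B_1,\dots,B_M$, and a possibly empty remainder $B_{M+1}$.

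\begin{Lemma}\label{chain}
There is $\rho<1$ such that the following hold for all $\ell$ and all cells $A\subset\cS_\ell$.
\begin{enumerate}
\item[(a)] $\sQ^r(x,\cS_\ell)\lesssim\rho^r$ and $\sQ^r(x,A)\lesssim\rho^r\eta_\ell$ for $x\in\cS_\ell$ and $r\ge1$.
\item[(b)] $n\pi(A)\lesssim\lambda_\ell$ and $\sup_x\sum_{r=1}^n\sP^r(x,A)\lesssim\lambda_\ell+\eta_\ell$.
\item[(c)] $\pi_{\ell+1}\asymp\pi_\ell$, and $2^{-\bar qi}\bar\pi_\ell\le\bar\pi_{\ell+i}\lesssim2^{-\alpha i}\bar\pi_\ell$ for $i\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $W(x)=\br x^\alpha$. By \textbf{(D)}, $\sQ^2W\le\rho_0W+b$ for some $\rho_0<1$ and $b>0$. On the bounded set $\{W\le2b/(1-\rho_0)\}$ we have $\sQ^21\le1-\beta\sP(\cdot,D)\le1-\beta_0$ for some $\beta_0>0$. Considering this set and its complement separately gives $\sQ^2(W+2b/\beta_0)\le\rho^2(W+2b/\beta_0)$ with $\rho<1$. Hence $\sQ^rW\lesssim\rho^rW$. In particular the chain regenerates from every starting point, the mean block length is finite, and $\pi$ is proportional to $\sum_{r\ge0}\nu\sQ^r$. Markov's inequality and \eqref{dens} give
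\begin{align}
\sQ^r(x,\cS_\ell)&\lesssim\rho^r2^{\alpha(j-\ell)},&&x\in\cS_j,\ r\ge0,\label{q1}\\
\sQ^r(x,A)&\lesssim\eta_\ell\sum_j\sQ^{r-1}(x,\cS_j)\varphi(\ell-j),&&x\in\R,\ r\ge1.\label{q2}
\end{align}
This proves (a).

By stationarity and \eqref{dens}, $\pi_{\ell+1}\asymp\pi_\ell$. Outside $\cS_0\cup\dots\cup\cS_\ell$ the kernels $\sP$ and $\sQ$ agree. A decomposition according to the last visit to this set, together with \eqref{dens} and \eqref{q1}, gives for $i\ge1$
\[\pi_{\ell+i}\lesssim\sum_{j\le\ell}\pi_j\sum_{j'>\ell}2^{-q(j'-j)}2^{\alpha(j'-\ell-i)}
\lesssim2^{-\alpha i}\sum_{j\le\ell}\pi_j2^{-q(\ell-j)}\lesssim2^{-\alpha i}\bar\pi_\ell.\]
Part (c) now follows from the definition of $\bar\pi_{\ell+i}$.

Next, $\pi(A)\lesssim\eta_\ell\sum_j\pi_j\varphi(\ell-j)\lesssim\eta_\ell\bar\pi_\ell$. Stopping at the first visit to $\cS_j$ and using (a) shows that $\sup_{x,j}\sum_{r\ge0}\sQ^r(x,\cS_j)<\infty$. Thus $\sum_{r\ge1}\sQ^r(x,A)\lesssim\eta_\ell$ by \eqref{q2}. A decomposition according to the last regeneration yields
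\[\sum_{r=1}^n\sP^r(x,A)\le\sum_{r\ge1}\sQ^r(x,A)+n\sum_{r\ge0}\nu\sQ^r(A)\lesssim\eta_\ell+n\pi(A).\qedhere\]
\end{proof}

For $X_t\in A\subset\cS_\ell$ define
\[w_t=4^\ell,\qquad e_t=\om_t\Big(\br{\ep_t}^2+\frac1{N_A}\sum_{u:X_u\in A}\br{\ep_u}^2\Big),\qquad
J_t=\#\{u\ge t:u\sim t,\ X_u\in\cS_\ell\}.\]
By \textbf{(F)}, both $|\hat\xi_t|$ and the average of $|\hat\xi_u|$ over the cell of $X_t$ are at most $Cw_te_t$.

\begin{Lemma}\label{mom}
Let $A\subset\cS_\ell$ be a cell and $G=G_A=\lambda_\ell+\eta_\ell$. Let $\sum_A$ denote summation over the active $t$ with $X_t\in A$.
\begin{enumerate}
\item[(a)] $E\big[\binom{N_A}{i}\binom{N_{A'}}{j}\big]\lesssim G_A^iG_{A'}^j$ for fixed $i,j\ge0$ and cells $A'\ne A$.
\item[(b)] $E\sum_A(e_t^\theta+J_t^r)\lesssim\min(G,G^k)$ for fixed $\theta\in[1,q/2)$ and $r\in\N$.
\item[(c)] $E\sum_AI\{X_u\in A\text{ for some }u\in(t,n],\ u\sim t\}\lesssim\eta_\ell\min(G,G^{k-1})$.
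\item[(d)] Let $\chi_t$ indicate that $Y_t$ is within $\delta2^\ell$ of the response at one of the two preceding visits to $A$. Then $E\sum_A\chi_t\lesssim(\delta+\eta_\ell/G)\min(G,G^k)$, uniformly in $\delta\in(0,1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), order the $i+j$ visits in time and sum over their times, beginning with the last. By the Markov property and Lemma \ref{chain} (b), each summation contributes a factor $CG_A$ or $CG_{A'}$.

In (b)--(d), the first term of the minimum is obtained from $\om_t\le1$. For the second, we bound $\om_t$ by the number of tuples $t_1<\dots<t_k\le n$ of visits to $A$ that contain $t$, say as $t=t_i$, and sum as before. It remains to account for the additional factor attached to $t$.

(b) By Jensen's inequality we may replace $e_t^\theta$ by $\br{\ep_t}^{2\theta}$, which has finite mean. If $X_t$ and $X_{t+1}$ both lie in $A$, then $|\ep_t|\le C$. Lemma \ref{chain} (b) is uniform in the starting point, so it can be applied at $X_{t+1}$. Hence on $\{X_t\in A\}$
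\[E\Big[\br{\ep_t}^{2\theta}\sum_{d=1}^nI\{X_{t+d}\in A\}\,\Big|\,X_1,\dots,X_t\Big]\lesssim\eta_\ell+G\lesssim G,\]
and the factor changes only the constant. For $J_t$ use
\[J_t^r\le r\sum_{d\ge0}(d+1)^{r-1}I\{t+d\sim t,\ X_{t+d}\in\cS_\ell\}.\]
By Lemma \ref{chain} (a), the right side has bounded conditional mean. In the sum over tuples, fix $d$ and let $t_j$ be the last member not exceeding $t+d$. All transitions between $t_i$ and $t+d$ are governed by $\sQ$. By Lemma \ref{chain} (a), summing over $t_{i+1},\dots,t_j$ contributes at most $C(d+1)^k\rho^d\eta_\ell^{j-i}$. The other members contribute $CG^{k-(j-i)}$. Now use $\eta_\ell\le G$ and sum over $d$.

(c) A return to $A$ within the block has conditional probability $O(\eta_\ell)$ by Lemma \ref{chain} (a). It suffices to count tuples with $i<k$ and $t_{i+1}\sim t_i$, and for these one factor $G$ is replaced by $\eta_\ell$.

(d) Since $p(x,\cdot)\lesssim2^{-\ell}$ for $x\in A$, the conditional mean of $\chi_t$ is $O(\delta)$. If $i<k$, treat $t_{i+1}=t+1$ separately as in (b). Then one factor $G$ is replaced by $\eta_\ell+\delta G$.
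\end{proof}

\begin{Lemma}\label{lower}
Let $\hat v_\ell=\sum_t\hat\xi_t^2I\{X_t\in\cS_\ell,\ X_t<0\}$. Uniformly in regular $\ell$ and $\delta\in(0,1)$,
\[P(\hat v_\ell<c\delta^4v_\ell)\le C(\delta+1/n_\ell)+o(1).\]
\end{Lemma}

\begin{proof}
We may assume $n_\ell\ge1$, so that $\eta_\ell/\lambda_\ell\le1/n_\ell\le1$. The expected number of visits of a block to $\cS_\ell$ is of order $\pi_\ell$. Given that there is a visit, it is bounded, by Lemma \ref{chain} (a). Thus a block visits $\cS_\ell$ with probability at least $c\pi_\ell$.

Let the block \emph{mark} the cell that it occupies immediately after its first visit to $\cS_\ell$, if it has not ended. By \eqref{dens}, each cell of $\cS_\ell$ is marked with probability at least $c\pi_\ell\eta_\ell$. After independent thinning we may assume equality. With probability $1-o(1)$, the sample contains the first $\lf cn\rf$ of the i.i.d.\ blocks. On this event, the numbers $N_A'$ of their marks satisfy $N_A'\le N_A$.

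The $N_A'$ are multinomial counts with means of order $\lambda_\ell$. The variables $N_A'I\{N_A'\ge k\}$ therefore have means at least $c\psi_\ell$ and variances at most $C\psi_\ell$. Their covariances are nonpositive, since multinomial vectors are negatively associated \citep{JP}. By Chebyshev's inequality, the negative half of $\cS_\ell$ contains at least $cn_\ell$ active observations, except with probability $C/n_\ell+o(1)$.

Group the visits to each cell with $N_A\ge k$ into $\lf N_A/3\rf\ge N_A/5$ disjoint consecutive triples. By Lemma \ref{mom} (d) and Markov's inequality, outside a further event of probability $C(\delta+1/n_\ell)$, at least $cn_\ell$ triples have responses $y_1,y_2,y_3$ with mutual distances at least $\delta2^\ell$. Within a cell the residual is a monic quadratic polynomial $\Pi$ of the response. Its second divided difference is
\[\sum_{i=1}^3\frac{\Pi(y_i)}{\prod_{j\ne i}(y_i-y_j)}=1.\]
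So each such triple has $\max_i|\Pi(y_i)|\ge\delta^24^\ell/3$, and the assertion follows.
\end{proof}

\paragraph{The last active shell.}
Let $L=\max\{\ell:n_\ell\ge1\}$ and $V=\sum_{\ell\le L}v_\ell$. By \textbf{(B)}, $L\to\infty$ and $V\ge v_0\asymp n$. From $n_L\ge1$ we get $n\bar\pi_L\ge\eta_L^{-(k-1)/k}\to\infty$. Lemma \ref{chain} (c) then gives
\begin{equation}\label{nl}
n_L\asymp1,\qquad n_{L-i}\gtrsim2^{\alpha i},\qquad n_{L+i}\lesssim2^{-\alpha i},\qquad \min_{\ell\le L}n\bar\pi_\ell\to\infty.
\end{equation}
By Lemma \ref{mom} (b), the expected number of active observations beyond $\cS_{L+i}$ is at most
\begin{equation}\label{beyond}
C\sum_{\ell>L+i}(n_\ell+\eta_\ell^{k-1})\le C2^{-\alpha i}+o(1).
\end{equation}
For fixed $i$, the other shells contribute $O(V)$ to $\hat V_n$ in expectation. Thus $\hat V_n=O_P(V)$. We shall see that \eqref{conv} is equivalent to
\begin{equation}\label{N}
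16^L=o(V).\tag{N}
\end{equation}

In Lemmas \ref{norm}--\ref{clt} we assume \eqref{N}. Choose $L'$ with $L'-L\to\infty$ so slowly that
\begin{equation}\label{Lp}
16^{L'}=o(V),\qquad \max_{\ell\le L'}\eta_\ell/\lambda_\ell\to0.
\end{equation}
Then $\sum_{\ell\le L'}v_\ell=V+o(V)$. We set $\om_t=0$ beyond $\cS_{L'}$, which by \eqref{beyond} changes nothing with probability tending to one.

By \eqref{reg}, the sum of $v_\ell$ over the regular $\ell\le L$ is at least $cV$. The part of this sum coming from indices with $\hat v_\ell<c\delta^4v_\ell$ has mean at most $(C\delta+o(1))V+C16^L$, by Lemma \ref{lower}. As $\delta$ is arbitrary, Markov's inequality yields
\begin{equation}\label{low}
V\Big/\sum_t\hat\xi_t^2I\{X_t<0\}=O_P(1).
\end{equation}

For $\cT\subset\{1,\dots,n\}$ define
\[\mu(\cT)=\sum_{t\in\cT}w_t^2\om_t,\qquad R(\cT)=\sum_{i=0}^{M+1}\Big(\sum_{t\in\cT\cap B_i}w_te_t\Big)^2,\]
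so that $\sum_{t\in\cT}\hat\xi_t^2\lesssim R(\cT)$. A union of cells $\cU$, used as an argument, stands for $\{t:X_t\in\cU\}$. We put $R=R(\R)$ and $R_{\max}=\max_iR(B_i)$.

\begin{Lemma}\label{norm}
\begin{enumerate}
\item[(a)] There are $\gamma\in(0,1)$ and a random variable $\Xi\ge\sum_tw_t^2e_tJ_t$ with $E\,\Xi\lesssim V$ such that $R(\cT)\lesssim\mu(\cT)^\gamma\,\Xi^{1-\gamma}$ for all $\cT$. Moreover, $R/V$ is uniformly integrable.
\item[(b)] $\max_i\mu(B_i)=o_P(V)$ and $R_{\max}=o_P(V)$.
\item[(c)] For each $r\in\N$ there are nonrandom points $-\infty=z_0\le\dots\le z_r=\infty$ in $\cZ$, depending on $n$, such that $\max_jR([z_{j-1},z_j))/V\to0$ in probability as first $n\to\infty$ and then $r\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Fix $2<\theta<\theta_1<q/2$, and let $\theta'<2$ be conjugate to $\theta$. For a given block, let $E_\ell$ be the sum of $e_t$ over its times $t\in\cT$ with $X_t\in\cS_\ell$. For $j=\ell-d\le\ell$, Young's inequality gives
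\[4^{\ell+j}E_\ell E_j=4^{\ell+j}(2^dE_\ell)(2^{-d}E_j)\le2^{-(2-\theta')d}16^\ell E_\ell^{\theta'}+2^{-(\theta-2)d}16^jE_j^\theta.\]
Each $E_\ell$ is zero or at least one, so $(\sum_\ell4^\ell E_\ell)^2\lesssim\sum_\ell16^\ell E_\ell^\theta$. Within one block and one shell the $J_t$ are distinct positive integers. Since $\sum_{j\ge1}j^{-\theta'}<\infty$, H\"older's inequality bounds $E_\ell^\theta$ by a constant times the corresponding sum of $(e_tJ_t)^\theta$. Therefore
\[R(\cT)\lesssim\sum_{t\in\cT}w_t^2(e_tJ_t)^\theta\le\mu(\cT)^\gamma\,\Xi^{1-\gamma},\qquad
\Xi=\sum_{t\le n}w_t^2(e_tJ_t)^{\theta_1},\quad\gamma=1-\theta/\theta_1.\]
Young's inequality and Lemma \ref{mom} (b) show that $E\,\Xi\lesssim V$.

Give each cell in $\cS_\ell$, $\ell\le L'$, the mass $16^\ell\psi_\ell$, and let $v(\cU)$ be the total mass of a union of cells. We have $N_AI\{N_A\ge k\}\le\min\{N_A,k\binom{N_A}k\}$ and $N_A^2I\{N_A\ge k\}\lesssim\min\{\binom{N_A}2,\binom{N_A}k\}$. Hence Lemma \ref{mom} (a) gives
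\begin{equation}\label{second}
E[\mu(\cU)^2]\lesssim v(\cU)^2+16^{L'}v(\cU).
\end{equation}
As $v(\R)\lesssim V$, the variable $\mu(\R)/V$ is bounded in $L^2$. By H\"older's inequality, $R/V$ is bounded in $L^{2/(2-\gamma)}$.

(b) Splitting according to whether $J_t\le r$ gives $\mu(B_i)\le2r16^{L'}+\Xi/r$ for all $i$ and $r$. Now use \eqref{Lp} and (a).

(c) A cell has mass $\eta_\ell v_\ell\lesssim hV$. So we can arrange $v([z_{j-1},z_j))\le CV/r$ for large $n$. By \eqref{second}, $E\sum_j\mu([z_{j-1},z_j))^2\le CV^2/r+o(V^2)$, and (a) applies.
\end{proof}

Large observations come in clusters, and their residuals are not martingale differences. The next lemma shows that the products within blocks cancel nevertheless.

\begin{Lemma}\label{switch}
Let $\cU,\cU'$ be nonrandom unions of cells that do not meet $D$; they may depend on $n$. Then
\[\Gamma=\sum_{t<u\le n,\ t\sim u}\hat\xi_t\hat\xi_uI\{X_t\in\cU,\ X_u\in\cU'\}=o_P(V).\]
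\end{Lemma}

\begin{proof}
Put $W_u=\sum_{t<u,\,t\sim u}\hat\xi_tI\{X_t\in\cU\}$. By a \emph{pair} we mean two active times $u<v$ with $X_u,X_v$ in the same cell $A\subset\cU'$. Since the residuals sum to zero in each cell,
\[\Gamma=\sum_{\text{pairs}}F_{uv},\qquad F_{uv}=N_A^{-1}(W_u-W_v)(\hat\xi_u-\hat\xi_v),\]
and
\begin{equation}\label{sumF}
\sum_{\text{pairs}}|F_{uv}|\lesssim\sum_u|W_u|w_ue_u\lesssim R.
\end{equation}

\emph{Step 1: the switch.} Call a pair admissible if $u$ and $v$ lie in different complete blocks. Neither time ends its block, because $X_u,X_v\notin D$. Exchange the part of the first block after $u$ with the part of the second block after $v$. Shift the path in between accordingly, and let the marked time $v$ move with $X_v$. This is an involution on the set of configurations with a marked admissible pair. For fixed $(\zeta_t)$, $u$ and $v$ it permutes coordinates, so it preserves the product of Lebesgue and counting measure. It multiplies the density \eqref{path} by
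\[\varrho_{uv}=\frac{p(X_u,Y_v)\,p(X_v,Y_u)}{p(X_u,Y_u)\,p(X_v,Y_v)}.\]
Put $a_{uv}=a_{vu}=\min(1,\varrho_{uv})$ for admissible pairs, and $a_{uv}=a_{vu}=0$ for the other pairs. The product of \eqref{path} and $a_{uv}$ is invariant under the switch.

In every cell not meeting $D$, the switch preserves the multiset of responses, and hence both estimators. It thus leaves $W_u$ and $W_v$ unchanged and interchanges $\hat\xi_u$ and $\hat\xi_v$. So $F_{uv}$ changes sign. Only two blocks change their contribution to $\Gamma$, and the new value $\Gamma_{uv}$ satisfies $|\Gamma_{uv}-\Gamma|\lesssim R_{\max}$. With $\phi(x)=\max(-1,\min(x,1))$, invariance gives
\[E\sum_{\text{pairs}}a_{uv}F_{uv}\,\phi(\Gamma/V)=\frac12E\sum_{\text{pairs}}a_{uv}F_{uv}\{\phi(\Gamma/V)-\phi(\Gamma_{uv}/V)\}.\]
Consequently
\[E\Big[\frac\Gamma V\phi\Big(\frac\Gamma V\Big)\Big]\lesssim E\Big[\frac RV\min\Big(1,\frac{R_{\max}}V\Big)\Big]+E\Big[\frac1V\sum_{\text{pairs}}|F_{uv}|(1-a_{uv})\Big].\]
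The first term on the right tends to zero by Lemma \ref{norm}. Note that $x\phi(x)=\min(|x|,x^2)$. By \eqref{sumF} and uniform integrability, it remains to show that
\begin{equation}\label{rest}
\sum_{\text{pairs}}|F_{uv}|(1-a_{uv})=o_P(V).
\end{equation}

\emph{Step 2: most pairs have $a_{uv}$ close to one.} For active $u$ with $X_u\in A\subset\cU'$, let
\[d_u=\frac1{N_A}\sum_{v}(1-a_{uv}),\qquad b_u=\frac1{N_A}\sum_v(|\hat\xi_u|+|\hat\xi_v|)(1-a_{uv}),\]
where $v$ runs over the other visits to $A$. For all other $u$ put $d_u=b_u=0$.

Fix $r\in\N$. Let $\cT_0$ consist of $B_0\cup B_{M+1}$, the times $t$ with $|\ep_t|>r$, and the times $t$ whose block returns to $A(X_t)$ during $(t,n]$. Lemma \ref{norm}, Lemma \ref{mom} (c) and \eqref{Lp} give $\mu(\cT_0)\le\Xi/r+o_P(V)$. A pair with no member in $\cT_0$ is admissible. For $x,x'$ in one cell, \textbf{(F)} implies that $\si(x')/\si(x)\to1$ and $(m(x')-m(x))/\si(x)\to0$ uniformly. Since $g$ is positive and continuous, $\varrho_{uv}\to1$ uniformly over such pairs. Hence $\sum_uw_u^2d_u\le2\mu(\cT_0)+o(1)\mu(\R)$. As $r$ is arbitrary,
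\[\sum_uw_u^2d_u=o_P(V).\]

For $\epsilon>0$ let $\cT=\{u:b_u>\epsilon w_ue_u\}$. By symmetry, the Cauchy-Schwarz inequality and $d_u\le1$,
\[\epsilon\mu(\cT)\le\sum_uw_ub_u=2\sum_uw_u|\hat\xi_u|d_u\le2\Big(\hat V_n\sum_uw_u^2d_u\Big)^{1/2}=o_P(V).\]
So $R(\cT)=o_P(V)$ by Lemma \ref{norm} (a). Finally, $b_u\lesssim w_ue_u$, and $|W_u|\lesssim R(B_i)^{1/2}$ for $u\in B_i$. The left side of \eqref{rest} is therefore at most
\[\sum_u|W_u|b_u\lesssim\epsilon R+\{R\cdot R(\cT)\}^{1/2}.\]
Letting $\epsilon\to0$ proves \eqref{rest}.
\end{proof}

Let $\cU$ be a nonrandom union of cells not meeting $D$. A superscript $\cU$ indicates that a statistic is computed from $\hat\xi_tI\{X_t\in\cU\}$ in place of $\hat\xi_t$. Given the configuration, let $U_1<\dots<U_M$ be an ordered uniform sample from $[0,1]$, and put
\[Z(s,z)=\sum_{i=1}^M(I\{U_i\le s\}-s)\,S_i(z),\qquad S_i(z)=\sum_{t\in B_i}\hat\xi_tI\{X_t\in\cU,\ X_t<z\}.\]
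Let $\cG$ be the sigma-field generated by the configuration up to the order of its complete blocks. Reordering these blocks preserves the density \eqref{path} and all observations $(X_t,Y_t)$ with $X_t\in\cU$. Hence $\hat V_n^\cU$, $\hat F_n^\cU$ and the multiset $\{S_1,\dots,S_M\}$ are $\cG$-measurable, and the order of the blocks is conditionally uniform. Given $\cG$, the process $Z$ thus has the same law as if the $S_i$ were fixed and the $U_i$ were i.i.d.\ uniform.

\begin{Lemma}\label{perm}
\begin{enumerate}
\item[(a)] There is a random map $\vartheta:[0,1]\to[0,1]$ with $\sup_s|\vartheta(s)-s|=o_P(1)$ and $\sup_{s,z}|\hat T_n^\cU(s,z)-Z(\vartheta(s),z)|=o_P(V^{1/2})$.
\item[(b)] For nonrandom $z'\le z''$ in $\cZ$,
\[E\Big[\sup_s\sup_{z'\le z\le z''}|Z(s,z)-Z(s,z')|^4\,\Big|\,\cG\Big]\lesssim R(\cU\cap[z',z''))^2.\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $i(s)$ be the number of complete blocks that end by time $\lf ns\rf$, and let $\vartheta(s)=U_{i(s)}$ with $U_0=0$. The first claim follows from the law of large numbers for the block lengths and the Glivenko-Cantelli theorem. Since $\sum_{i=0}^{M+1}S_i(z)=0$, the difference in the second claim is at most $CR_{\max}^{1/2}$.

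(b) Let $r_i$ be the sum of $|\hat\xi_t|$ over $t\in B_i$ with $X_t\in\cU\cap[z',z'')$, and let $\|r\|^2=\sum_{i=1}^Mr_i^2$. Treating positive and negative residuals separately, we may replace $S_i(z)-S_i(z')$ by a nondecreasing function $f_i(z)\in[0,r_i]$. The squared Euclidean distance between the vectors $(I\{U_i\le s\}f_i(z))_i$ at $(s_1,z_1)$ and $(s_2,z_2)$ is at most
\[2\Big|\sum_ir_i^2(I\{U_i\le s_1\}-I\{U_i\le s_2\})\Big|+2\Big|\sum_ir_i(f_i(z_1)-f_i(z_2))\Big|.\]
Both sums are increments of monotone functions with values in $[0,\|r\|^2]$. So the set of these vectors is covered by $C\epsilon^{-4}$ balls of radius $\epsilon\|r\|$, for $\epsilon\le1$. Symmetrization and the entropy bound for sub-Gaussian processes \citep[Lemma 2.3.6 and Corollary 2.2.5]{VW} bound the fourth moment by $C\|r\|^4$. Finally, $\|r\|^2\lesssim R(\cU\cap[z',z''))$.
\end{proof}

\begin{Lemma}\label{clt}
Fix $\delta\in(0,1)$, and let $\cU$ be the union of all cells not meeting $D=[0,\delta]$. Then $\hat K_n^\cU$ converges weakly to $K_0$.
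\end{Lemma}

\begin{proof}
By \eqref{low}, $V/\hat V_n^\cU=O_P(1)$. Write $F=\hat F_n^\cU$ and $\bar Z=Z/(\hat V_n^\cU)^{1/2}$. Fix $r$ and the points $z_j$ of Lemma \ref{norm} (c). By Lemmas \ref{norm} (b) and \ref{switch},
\[\max_{i,j}\frac{S_i(z_j)^2}{\hat V_n^\cU}=o_P(1),\qquad
\frac1{\hat V_n^\cU}\sum_{i=1}^MS_i(z_j)S_i(z_{j'})=F(z_j\wedge z_{j'})+o_P(1).\]
Given $\cG$, the $\bar Z(\cdot,z_j)$ are weighted uniform empirical processes. Such processes are asymptotically equicontinuous if the sum of the squared weights is bounded and the largest weight tends to zero \citep[Chapter 3]{SW}. Their finite dimensional distributions are covered by Lindeberg's theorem. Take $K_0$ independent of everything else. Arguing along subsequences, we see that the bounded Lipschitz distance between the conditional laws of
\[(\bar Z(\cdot,z_j))_{j\le r}\qquad\text{and}\qquad(K_0(\cdot,F(z_j)))_{j\le r}\]
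tends to zero in probability.

Let $[u]$ be the largest $z_j$ with $F(z_j)\le u$. This map is $\cG$-measurable. Hence the distance between the laws of the processes $\bar Z(s,[u])$ and $K_0(s,F([u]))$ also tends to zero.

By Lemma \ref{perm} (a) and the equicontinuity in $s$, the first of these processes differs from $\hat K_n^\cU$ by at most $\max_j\Delta_j/(\hat V_n^\cU)^{1/2}+o_P(1)$. Here $\Delta_j$ is the supremum in Lemma \ref{perm} (b) for the interval $[z_{j-1},z_j]$, and
\[E\big[\max_j\Delta_j^4\,\big|\,\cG\big]\lesssim\sum_jR([z_{j-1},z_j))^2\le R\,\max_jR([z_{j-1},z_j)).\]
The second process differs from $K_0$ by at most the modulus of continuity of $K_0$ at
\[\max_j\{F(z_j)-F(z_{j-1})\}\lesssim\max_jR([z_{j-1},z_j))/\hat V_n^\cU.\]
By Lemma \ref{norm} (c), both differences vanish in probability as first $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
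\emph{Condition \eqref{N} implies \eqref{conv}.} Let $\cU$ be as in Lemma \ref{clt}. Its complement $\cU^c$ lies in $[0,\delta+h]$, so $E\mu(\cU^c)\lesssim(\delta+h)n\lesssim(\delta+h)V$. Apply Lemmas \ref{norm} and \ref{perm} to $\cU^c$, now with the blocks belonging to $D=[-2,-1]$. The constants then do not depend on $\delta$. Together with \eqref{low}, this shows that
\[\hat V_n^{\cU^c}/\hat V_n\qquad\text{and}\qquad\hat V_n^{-1/2}\sup|\hat T_n^{\cU^c}|\]
vanish in probability as first $n\to\infty$ and then $\delta\to0$. The share of $\hat V_n$ coming from a single cell is uniformly $o_P(1)$, by Lemma \ref{norm} (c). So $\sup_u|\hat F_n^\cU(\hat z_n(u))-u|$ vanishes in the same sense. Now
\[\hat K_n(s,u)=(\hat V_n^\cU/\hat V_n)^{1/2}\,\hat K_n^\cU\big(s,\hat F_n^\cU(\hat z_n(u))\big)+\hat V_n^{-1/2}\,\hat T_n^{\cU^c}(s,\hat z_n(u)).\]
For every $\delta$, the process $\hat K_n^\cU$ has the same continuous limit $K_0$. Hence $\sup|\hat K_n-\hat K_n^\cU|$ vanishes in the iterated limit, and \eqref{conv} follows.

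\emph{Part (i).} The jumps of $\hat K_n(\cdot,1)$ are $\hat\xi_t/\hat V_n^{1/2}$. Thus \eqref{conv} implies $\max_t\hat\xi_t^2/\hat V_n\to0$ in probability. It remains to show that the latter implies \eqref{N}.

Suppose that $V=O(16^L)$ along a subsequence. Fix a large $i$, and put $\ell=L-i$ and $j=j(\ell)$. By \eqref{reg} and \eqref{nl}, $n_j\gtrsim2^{\alpha i}$. We can therefore choose $i$ and $\delta$ so that Lemma \ref{lower} gives $P(\hat v_j\ge c\delta^4v_j)\ge1/2$ for large $n$. With constants that now depend on $i$,
\[2^{(\bar q-4)(\ell-j)}16^L\lesssim v_j\le V\lesssim16^L.\]
So $L-j$ and $n_j$ are bounded, and $v_j\asymp16^L$. By Lemma \ref{mom} (b), the number of active observations in $\cS_j$ is $O_P(1)$. Since $\hat V_n=O_P(16^L)$, the ratio $\max_t\hat\xi_t^2/\hat V_n$ does not tend to zero in probability. This proves (i), and also that \eqref{conv} is equivalent to \eqref{N}.

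\emph{Part (ii).} By \eqref{nl}, $v_L\asymp16^L$ and $n_L=(n\bar\pi_L)^k\eta_L^{k-1}$ for large $n$. Hence
\begin{equation}\label{ratio}
\frac{v_{L-i}}{v_L}\le2^{(k-5)i}\Big(\frac{\bar\pi_{L-i}}{\bar\pi_L}\Big)^k,\qquad0\le i\le L.
\end{equation}
For fixed $i$, equality holds for large $n$, because $(n\bar\pi_{L-i})^k\eta_{L-i}^{k-1}$ is bounded while $n\bar\pi_{L-i}\to\infty$. If $k\ge5$, the right side is bounded away from zero uniformly in $i$, by Lemma \ref{chain} (c). Thus $V/v_L\to\infty$, which is \eqref{N}. If $E[X_1^4]<\infty$, then $16^\ell\bar\pi_\ell\to0$. So $16^L\le16^Ln\bar\pi_L=o(n)$, and \eqref{N} holds again.

\emph{Part (iii).} For a sufficiently large fixed $r$ we have $\pi_\ell+\dots+\pi_{\ell+r}\asymp2^{-\kappa\ell}$. By Lemma \ref{chain} (c), $\pi_\ell\asymp2^{-\kappa\ell}$, and so $\bar\pi_\ell\asymp2^{-\kappa'\ell}$ with $\kappa'=\min(\kappa,\bar q)$. The right side of \eqref{ratio} is then of order $2^{(k(1+\kappa')-5)i}$, uniformly in $i$ and $n$. Therefore $V/v_L\to\infty$ if $k(1+\kappa')\ge5$, and $V/v_L$ is bounded otherwise. As $\bar q>4$, this condition is equivalent to $\kappa\ge5/k-1$.
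\end{proof}

\begin{proof}[Proof of Theorem \ref{where}]
Here \eqref{N} holds, $\lambda_\ell\asymp(a_n/2^\ell)^{1+\kappa}$, and
\begin{equation}\label{peak}
v_\ell\asymp\frac{a_n^5}h\min\Big\{\Big(\frac{2^\ell}{a_n}\Big)^{4-\kappa},\Big(\frac{a_n}{2^\ell}\Big)^{k(1+\kappa)-5}\Big\}.
\end{equation}
Both exponents are positive, and $n_\ell\to\infty$ if $2^\ell\asymp a_n$. Thus $V\asymp a_n^5/h$. The first claim follows from $\hat V_n=O_P(V)$ and \eqref{low}.

For integers $r>k$ we have $N_AI\{N_A>r\}\lesssim r^{-1}\min\{\binom{N_A}2,\binom{N_A}{k+1}\}$. By Lemma \ref{mom},
\[E\mu(\{t:N_{A(X_t)}>r\})\lesssim\sum_\ell v_\ell\min(1,\lambda_\ell/r).\]
By \eqref{peak}, the right side divided by $V$ tends to zero as $r\to\infty$, uniformly in $n$. Lemma \ref{norm} (a) and \eqref{low} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Apply Lemma \ref{chain} (b) to each regime. From any time and state, the expected number of later visits to a cell $A\subset\cS_\ell$ up to time $n$ is at most $CG$, where now $G=\eta_\ell(1+n2^{-\kappa\ell})$. The proofs of Lemma \ref{mom} (a) and of the bound for $e_t$ in Lemma \ref{mom} (b) therefore apply with this $G$. The shells with $2^{\kappa\ell}>n$ contain an active observation with probability $O(h^{k-1})$. For each other shell, the expected contribution to $\hat V_n$ is at most a constant times the right side of \eqref{peak}. Hence $\hat V_n=O_P(a_n^5/h)$, which is $o_P(n^2)$ by \eqref{bw}.

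Choose a compact interval of positive length on which $\si_{(1)}^2-\si_{(2)}^2$ has no zero. We may suppose that the difference is positive there, as the other case is symmetric. The following statements hold uniformly over the cells $A$ in this interval.

Let $N_1,N_2$ be the numbers of visits to $A$ before and after the change. Let $Q_1,Q_2$ be the averages of $(Y_t-\hat m_n(X_t))^2$ over these visits. The marking argument in the proof of Lemma \ref{lower}, applied to each regime, gives $P(N_1\wedge N_2\ge cnh)\to1$. The sums of $\ep_t$ and of $\ep_t^2-1$ over either set of visits are martingales with variance $O(nh)$. By continuity of $m$ and $\si_{(j)}$, it follows that $Q_j=\si_{(j)}^2(x)+o_P(1)$ for $x\in A$. If $N_A\ge k$, then
\[\Theta_A:=\frac1{nh}\sum_{t\le\lf ns_0\rf}\hat\xi_tI\{X_t\in A\}=\frac{N_1N_2}{nh(N_1+N_2)}(Q_1-Q_2).\]
So $P(\Theta_A<c)\to0$ for some $c>0$. Moreover, $|\Theta_A|\lesssim(nh)^{-1}\sum_t(1+\ep_t^2)I\{X_t\in A\}$, which is bounded in $L^2$ by Lemma \ref{mom} (a) and the martingale bound. Thus $E(c-\Theta_A)_+\to0$.

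The number of these cells is of order $1/h$. Summing over them shows that, with probability tending to one, an increment of $\hat T_n(s_0,\cdot)$ is at least $cn$. Since $\hat V_n^{1/2}=o_P(n)$, we obtain $T_n\to\infty$ in probability.
\end{proof}

\end{document}
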